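\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Do we need the SMOTE density formula?\\ A short proof that SMOTE copies the minority samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SMOTE enlarges a minority class by interpolating between a sample and one of its $K$ nearest neighbors. Sakho, Malherbe and Scornet showed that it asymptotically copies the data, by means of an exponential bound on the distance between a synthetic point and its central point. Their proof rests on an exact formula for the SMOTE density. We give a proof of a few lines that uses no density: a long step requires both a large interpolation weight and a sparse neighborhood, and these two events are independent. The resulting constant is smaller, and the bound holds for every distribution with bounded support. We also give short proofs of their results on the characteristic distance and on the regeneration of the minority distribution. Finally, we prove their boundary bound with exponent $1/2$ in place of $1/4$, after restoring a scale factor without which it is false.
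\end{abstract}

\section{INTRODUCTION}

When one class is rare, as in fraud detection or medical screening, practitioners often add artificial observations to that class before fitting a classifier. The standard tool is the \emph{Synthetic Minority Oversampling Technique} \citep[SMOTE,][]{chawla}. It picks one of the $n$ minority samples, called the central point, and moves it a random fraction of the way towards one of its $K$ nearest neighbors.

\citet{sme}, hereafter SME, asked how much variability this creates. Their main result (SME Theorem~3.4), which we call the \emph{copying theorem}, bounds the probability that the synthetic point lands at distance at least $\alpha$ from the central point. The bound decays exponentially when $K/n\to0$, which covers the default choice $K=5$. To obtain it, they compute the conditional density of the synthetic point, bound it pointwise, and integrate.

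\paragraph{Contributions} We argue from the algorithm itself.
\begin{itemize}
\item We prove the copying theorem in full, with a smaller constant and fewer hypotheses (Theorem~\ref{th:copy}). The proof consists of one inclusion of events and the binomial tail bound, whose short proof is included.
\item We give short proofs for the three results that surround it in SME: the characteristic distance (Proposition~\ref{prop:dist}), the vanishing of the density at the boundary, whose statement needs a correction (Theorem~\ref{th:boundary}), and convergence on all Borel sets (Theorem~\ref{th:borel}). None of them is needed for Theorem~\ref{th:copy}.
\end{itemize}

\section{RELATED WORKS}

Two lines of work bear on the copying theorem: exact computations of the SMOTE distribution, and estimates of nearest-neighbor distances.

\citet{elreedy19} computed the mean and covariance of SMOTE samples, and \citet{elreedy23} expressed their density as an integral involving an incomplete beta function. SME rederive this formula from the density of the $k$-th nearest neighbor and base both the copying theorem and the boundary bound on it. We know of no other proof of either finite-sample bound.

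The observation that the $K$-th neighbor is far only if a binomial count is small is classical \citep{cover,biau}. SME themselves bound the SMOTE step by the distance to the $K$-th neighbor in the proofs of their Theorem~3.2 and Corollary~3.5. The argument closest to ours is that of \citet{kamalov}, who combine these two facts to prove convergence in probability for real-valued data and fixed $K$. \citet{ahmad} and \citet{xia} also control SMOTE through neighbor distances, in order to bound the risk of classifiers. Replacing the step by the neighbor distance discards the interpolation weight, and Hoeffding's inequality then gives the prefactor $1$. This does not imply the copying theorem, whose prefactor can be arbitrarily small. What we add is to keep the weight and to notice that its contribution alone is below the prefactor of SME.

The other proofs also use known ingredients. Proposition~\ref{prop:dist} is a standard packing argument, of the kind found in \citet{liitiainen} and \citet[Chapter~2]{biau}. Theorem~\ref{th:boundary} compares SMOTE with interpolation between two independent samples, as in mixup \citep{zhang}. Theorem~\ref{th:borel} uses the star-shapedness of the union of the first $K$ Brillouin zones of a point \citep[see, e.g.,][]{edelsbrunner}. We prove the geometric facts where we use them.

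\section{A DIRECT STUDY OF SMOTE}

\paragraph{Notations} The norm $\|\cdot\|$ is Euclidean and $B(x,r)$ is the closed ball of $\RR^d$ with center $x$ and radius $r$. We write $\Vol$ for Lebesgue measure and $c_d=\Vol(B(0,1))$.

\subsection{SMOTE algorithm}

The minority samples $X_1,\dots,X_n$ are independent with common law $\mu$, whose support is $\cX$. For $1\le K\le n-1$, Algorithm~\ref{alg} returns one synthetic point $Z=Z_{K,n}$. Since the index $c$ is independent of the data, conditioning on $X_c=x$ leaves the other $n-1$ samples independent with law $\mu$.

\begin{algorithm}[ht]
\caption{One SMOTE draw}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $c$ uniformly in $\{1,\dots,n\}$.
\STATE Draw $J$ uniformly among the $K$ indices $j\ne c$ with smallest $\|X_j-X_c\|$ (ties broken by index).
\STATE Draw $W$ uniformly in $(0,1)$, independently of everything else.
\RETURN $Z=X_c+W(X_J-X_c)$.
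\end{algorithmic}
\end{algorithm}

\subsection{Theoretical results}

SME work under the following hypothesis.

\begin{assumption}\label{ass}
We have $\cX\subset B(0,R)$, and $\mu$ has a density $f$ that is bounded by $C_2$ and vanishes outside $\cX$.
\end{assumption}

Under Assumption~\ref{ass}, we set $\kappa=C_2c_dR^d$. Since $f$ integrates to one, $\kappa\ge1$.

\begin{theorem}[Copying]\label{th:copy}
Let $\mu$ be any law with $\cX\subset B(0,R)$. Let $x\in\cX$, $\alpha\in(0,2R)$ and $p=\mu(B(x,\alpha))$. If $K\le(n-1)p$, then
\begin{equation}\label{eq:copy}
\PP\big(\|Z-X_c\|\ge\alpha\mid X_c=x\big)\le\Big(1-\frac{\alpha}{2R}\Big)\exp\bigg(-2(n-1)\Big(p-\frac{K}{n-1}\Big)^2\bigg).
\end{equation}
Under Assumption~\ref{ass}, the prefactor satisfies
\begin{equation}\label{eq:eta}
1-\frac{\alpha}{2R}\le\eta_{\alpha,R,d}:=C_2c_dR^d\times
\begin{cases}
\ln(2R/\alpha)&\text{if }d=1,\\[2pt]
\big((2R/\alpha)^{d-1}-1\big)/(d-1)&\text{if }d>1.
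\end{cases}
\end{equation}
If $K/n\to0$, then, conditionally on $X_c=x$, the point $Z_{K,n}$ tends to $x$ in probability.
\end{theorem}

Appendix~\ref{app:copy} contains the proof. SME Theorem~3.4 is inequality \eqref{eq:copy} with the prefactor $\eta_{\alpha,R,d}$, under Assumption~\ref{ass}, together with the last assertion. It is therefore contained in Theorem~\ref{th:copy}. The new prefactor is below $1$ and depends neither on $d$ nor on $C_2$, whereas $\eta_{\alpha,R,d}$ diverges as $\alpha\to0$.

The proof dispenses with the density of the $k$-th neighbor, the change of variables, the sum over ranks, the incomplete beta function and the final integration over $\RR^d$. It also avoids a faulty step. SME identify
\[
(n-K-1)\binom{n-1}{K}\int_0^{1-p}t^{n-K-2}(1-t)^{K-1}\dd t
\]
with a binomial probability, although for $K<n-1$ it tends to $(n-1)/K>1$ as $p\to0$. Theorem~\ref{th:copy} shows that their inequality holds nonetheless.

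Counting the samples that have a sparse neighborhood gives the characteristic distance $(K/n)^{1/d}$, for every fixed data set.

\begin{proposition}[Characteristic distance]\label{prop:dist}
If $\cX\subset B(0,R)$, then for every $\alpha>0$,
\begin{equation}\label{eq:dist}
\PP\big(\|Z-X_c\|\ge\alpha\mid X_1,\dots,X_n\big)\le\frac Kn\Big(\frac{4R}{\alpha}\Big)^d .
\end{equation}
In particular, for $d\ge2$ and $0<\gamma<1/d$,
\[
\PP\big(\|Z-X_c\|>12R(K/n)^\gamma\big)\le(K/n)^{2/d-2\gamma}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:dist}. The second inequality is SME Corollary~3.5. We turn next to the boundary, where a crude domination replaces the density formula.

\begin{theorem}[Boundary]\label{th:boundary}
Suppose that Assumption~\ref{ass} holds and $d\ge2$. Then $Z$ has a density $f_Z$ such that, for all $z\in B(0,R)$,
\begin{equation}\label{eq:bd1}
f_Z(z)\le\frac{2^{d+1}}{d-1}\,C_2\,\kappa^{1/d}\,\frac{n-1}{K}\Big(1-\frac{\|z\|^2}{R^2}\Big)^{1/2}.
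\end{equation}
In particular, if $0<\varepsilon<R$ and $R-\varepsilon\le\|z\|\le R$, then
\begin{equation}\label{eq:bd2}
f_Z(z)\le R^{d/2}\,C_2^{3/2}\,\frac{2^{d+2}c_d^{1/2}}{d^{1/2}}\,\frac{n-1}{K}\Big(\frac\varepsilon R\Big)^{1/2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:boundary} gives the proof. SME Theorem~3.6 states \eqref{eq:bd2} with $(\varepsilon/R)^{1/4}$ and without the factor $R^{d/2}$. It also assumes that $f$ is bounded below on $B(0,R)$ and that $(\varepsilon/R)^{1/2}\le c_d/(\sqrt2\,dC_2)$. Thus \eqref{eq:bd2} implies their statement whenever $R\le1$. For every $R$, it shows that the density is small in a shell of relative width $o((K/n)^2)$, instead of $o((K/n)^4)$.

For large $R$, their statement is false as printed: the factor $R^{d/2}$ is lost in the last line of their proof. To see the failure, fix $n,K,d$, let $\mu$ be uniform on $B(0,R)$, and take $C_2=1/(c_dR^d)$ and $\varepsilon=R/2$. Their hypotheses hold once $R$ is large. The probability $\PP(\|Z\|>R/2)$ does not depend on $R$, by scaling. It is positive, because all samples can have first coordinate above $R/2$. Yet integrating their bound over the shell would make it $O(R^{-d/2})$.

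Finally, SMOTE regenerates the minority distribution.

\begin{theorem}[Regeneration]\label{th:borel}
If $\mu$ has a density and $K/n\to0$, then $\PP(Z_{K,n}\in E)\to\mu(E)$ for every Borel set $E\subset\RR^d$.
\end{theorem}

This is SME Theorem~3.2, and we prove it in Appendix~\ref{app:borel}. SME treat balls and then invoke monotone convergence. Convergence on balls is not enough in general: the uniform laws on $A_m=\bigcup_{k=0}^{m-1}[k/m,k/m+4^{-m}]$ converge on every interval to the uniform law on $[0,1]$, but they give mass $1$ to $\bigcup_mA_m$, whose measure is at most $4/9$. Our proof supplies the missing ingredient, which is absolute continuity uniformly in $n$ and $K$.

\section{CONCLUSION AND PERSPECTIVES}

The copying theorem follows from the independence of the interpolation weight and a binomial count, and none of the related results needs the exact SMOTE density. The proof of Theorem~\ref{th:copy} applies to any rule for choosing among the $K$ neighbors. It also applies to any independent weight $W\in(0,1)$, with prefactor $\PP(W\ge\alpha/(2R))$. We have not tried to optimize Theorem~\ref{th:boundary}, and we do not determine the true width of the boundary layer in terms of $K/n$.

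\appendix

\section{MAIN PROOFS}

\subsection{Proof of Theorem~\ref{th:copy}}\label{app:copy}

\begin{proof}
Condition on $X_c=x$, and let $S$ be the number of other samples in $B(x,\alpha)$. Then $S$ is binomial with parameters $(n-1,p)$ and is independent of $W$.

Suppose that $\|Z-x\|=W\|X_J-x\|\ge\alpha$. Since $\|X_J-x\|\le2R$, we have $W\ge\alpha/(2R)$. Since $W<1$, the point $X_J$ lies outside $B(x,\alpha)$, and as it is one of the $K$ nearest neighbors, $S<K$. By independence,
\[
\PP\big(\|Z-x\|\ge\alpha\big)\le\PP\Big(W\ge\frac\alpha{2R}\Big)\,\PP(S<K)=\Big(1-\frac\alpha{2R}\Big)\,\PP(S<K).
\]
Lemma~\ref{lem:bin}, with $m=n-1$ and $\delta=p-K/(n-1)\ge0$, gives \eqref{eq:copy}. Inequality \eqref{eq:eta} holds because
\[
\eta_{\alpha,R,d}=\int_{\alpha/(2R)}^1\kappa\,w^{-d}\dd w
\]
and the integrand is at least $1$. Finally, $p>0$ because $x$ is in the support. If $K/n\to0$, then eventually $\delta\ge p/2$, so the right-hand side of \eqref{eq:copy} tends to zero for every $\alpha\in(0,2R)$.
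\end{proof}

\subsection{Proof of Proposition~\ref{prop:dist}}\label{app:dist}

\begin{proof}
We may assume $\alpha\le2R$, since otherwise the event is empty. Fix the samples, and call $i$ \emph{isolated} if $B(X_i,\alpha)$ contains fewer than $K$ other samples. As in Appendix~\ref{app:copy}, $\|Z-X_c\|\ge\alpha$ forces $c$ to be isolated.

Let $N$ be the number of isolated indices, and consider the corresponding balls $B(X_i,\alpha/2)$, which lie in $B(0,2R)$. No point belongs to $K+1$ of them, for each of those $K+1$ centers would have $K$ other samples within distance $\alpha$. Comparing volumes gives $N(\alpha/2)^d\le K(2R)^d$. Since $c$ is isolated with probability $N/n$, \eqref{eq:dist} follows.

For $\alpha=12R(K/n)^\gamma$, the bound equals $3^{-d}(K/n)^{d(1/d-\gamma)}$. This is at most $(K/n)^{2(1/d-\gamma)}$ when $d\ge2$ and $\gamma<1/d$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:boundary}}\label{app:boundary}

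\begin{proof}
Condition on $c$ and relabel so that $c=1$. Let $M=(1-W)X_1+WX_2$. Given the samples and $W$, each of the $n-1$ other indices is selected with probability at most $1/K$. Hence, for every Borel set $A$,
\begin{equation}\label{eq:dom}
\PP(Z\in A)\le\frac{n-1}{K}\,\PP(M\in A),
\end{equation}
and it suffices to bound the density $g$ of $M$.

As $X_1$ and $X_2$ are exchangeable, the law of $M$ is unchanged if $W$ is taken uniform on $(0,1/2)$. Conditioning on $(W,X_2)$ and substituting $s=w/(1-w)$ gives
\[
g(z)=2\int_0^{1/2}\EE f\Big(\frac{z-wX_2}{1-w}\Big)\frac{\mathrm{d}w}{(1-w)^d}
=2\int_0^1(1+s)^{d-2}\,\EE f\big(z+s(z-X_2)\big)\dd s .
\]
Let $\rho=(R^2-\|z\|^2)^{1/2}$. If $y$ and $z+s(z-y)$ both lie in $B(0,R)$, then
\[
(1+s)\big(\|z\|^2+s\|z-y\|^2\big)=\|z+s(z-y)\|^2+s\|y\|^2\le(1+s)R^2,
\]
so $\|z-y\|\le\rho/\sqrt s$. Since a probability is at most its $d$-th root,
\[
\EE f\big(z+s(z-X_2)\big)\le C_2\,\mu\big(B(z,\rho/\sqrt s)\big)^{1/d}\le C_2\,\kappa^{1/d}\frac{\rho}{R\sqrt s}.
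\]
Using $1+s\le1+\sqrt s$ and $d\ge2$, we obtain
\[
g(z)\le2C_2\kappa^{1/d}\,\frac\rho R\int_0^1\frac{(1+\sqrt s)^{d-2}}{\sqrt s}\dd s\le\frac{2^{d+1}}{d-1}\,C_2\kappa^{1/d}\,\frac\rho R .
\]
With \eqref{eq:dom}, this proves \eqref{eq:bd1}. Inequality \eqref{eq:bd2} follows from $\rho/R\le(2\varepsilon/R)^{1/2}$, $\kappa^{1/d}\le\kappa^{1/2}$ and $\sqrt2/(d-1)\le2/\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:borel}}\label{app:borel}

\begin{proof}
Again take $c=1$, and let $f$ be the density of $\mu$. The bound $\PP(\|Z-x\|\ge\alpha)\le\PP(S<K)\to0$ of Appendix~\ref{app:copy} does not need a bounded support. By dominated convergence, $Z-X_1\to0$ in probability, so $Z$ converges weakly to $\mu$. Thus $\limsup\PP(Z\in F)\le\mu(F)$ for every closed set $F$.

Now fix $W=w$ and $X_2,\dots,X_n$, which are almost surely distinct. Let $V_j$ be the set of $x$ such that fewer than $K$ of these points are strictly closer to $x$ than $X_j$ is. Outside finitely many hyperplanes, every $x$ lies in exactly $K$ of the sets $V_j$. The homothety $h_j(x)=(1-w)x+wX_j$ maps $V_j$ into itself. Indeed, if $z=h_j(x)$ and $\|z-X_i\|<\|z-X_j\|$, then
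\[
\|x-X_i\|<\|x-z\|+\|z-X_j\|=\|x-X_j\|.
\]
The index $j$ is selected only if $X_1\in V_j$, and then with probability at most $1/K$. So, for $L\ge1$ and any Borel set $A$, the conditional probability of $\{Z\in A,\ f(X_1)\le L\}$ is at most
\[
\frac LK\sum_{j=2}^n\Vol\big(V_j\cap h_j^{-1}(A)\big)\le\frac{L}{K(1-w)^d}\sum_{j=2}^n\Vol(V_j\cap A)=\frac{L\Vol(A)}{(1-w)^d}.
\]
Setting aside the events $\{f(X_1)>L\}$ and $\{W>1-1/L\}$, we get, for all $n$ and $K$,
\[
\PP(Z\in A)\le\mu(f>L)+1/L+L^{d+1}\Vol(A).
\]
For any closed $F\subset E$, taking $A=E\setminus F$ yields
\[
\limsup_n\PP(Z\in E)\le\mu(E)+\mu(f>L)+1/L+L^{d+1}\Vol(E\setminus F).
\]
By regularity of Lebesgue measure, $\Vol(E\setminus F)$ can be made arbitrarily small. Letting then $L\to\infty$ gives $\limsup\PP(Z\in E)\le\mu(E)$. The same inequality for the complement of $E$ completes the proof.
\end{proof}

\section{TECHNICAL LEMMA}

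\subsection{Lower tail of a binomial distribution}

This is the binomial case of the inequality of \citet{hoeffding}, with its usual proof.

\begin{lemma}\label{lem:bin}
If $S$ is binomial with parameters $(m,p)$ and $\delta\ge0$, then $\PP\big(S\le m(p-\delta)\big)\le e^{-2m\delta^2}$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\ln(1-p+pe^{-t})$. Then $\psi(0)=0$, $\psi'(0)=-p$ and $\psi''=q(1-q)\le1/4$, where $q=-\psi'$. Hence $\psi(t)\le-pt+t^2/8$. For $t\ge0$, Markov's inequality applied to $e^{-tS}$ gives
\[
\PP\big(S\le m(p-\delta)\big)\le e^{m(t(p-\delta)+\psi(t))}\le e^{m(t^2/8-t\delta)} .
\]
Take $t=4\delta$.
\end{proof}

\end{document}
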